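\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\obs}{\sigma_{\boldsymbol{i}}}
\newcommand{\zs}{\sigma_{\boldsymbol{3|i}}}

\begin{document}

\title{Trainability of Deep Quantum Neural Networks by Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep quantum neural networks (QNNs) often have exponentially small gradients. Zhang, Hsieh, Liu and Tao showed that controlled-layer QNNs obey lower bounds on the mean squared loss and the mean squared gradient that involve neither the number of qubits nor the depth of the blocks. We give a short proof of their theorems. A symmetry of the rotation angles inserts a $Z$ gate into the circuit, and averaging the loss over these symmetries turns it into a product of one-qubit functions. By convexity, the averaging cannot increase either mean square, so both bounds follow. For $L$ blocks and $S$ measured qubits, the argument improves the factor $8^{-LS}$ to at least $4^{-S}(3/8)^{(L-1)S}$. An explicit circuit attains the resulting constants.
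\end{abstract}

\maketitle

\section{Introduction}

A quantum neural network (QNN) is a quantum circuit whose rotation angles are tuned by a classical optimizer, much as the weights of a classical network are~\cite{benedetti}. The optimizer learns about the loss only through measurements, so it needs gradients large enough to be seen above the sampling noise. For deep random circuits the gradients are exponentially small in the number of qubits. This obstacle is known as the \emph{barren plateau}~\cite{mcclean,larocca}.

Zhang, Hsieh, Liu and Tao~\cite{zhlt} showed that depth alone need not cause a barren plateau. Their controlled-layer QNNs (CL-QNNs) consist of $L$ blocks, each of which may contain an arbitrarily deep circuit on all but the $S$ measured qubits. For uniformly random parameters they proved that the loss $f$ satisfies
\begin{equation}\label{eq:old}
\E f^2\geq\frac{\tau^2}{8^{LS}},\qquad
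\E\|\nabla f\|^2\geq\frac{12(L-1)S}{8^{LS}}\,\tau^2,
\end{equation}
where $\tau$ is the expectation of $Z^{\otimes S}$ in the input state. In this work we deduce both inequalities, with optimal constants, from one symmetry and the convexity of the square.

\subsection{Related Works}

\begin{table*}[t]
\centering
\caption{Methods for bounding the loss and the gradient under uniformly random angles.}
\begin{tabular}{|c|c|c|}
\hline
Method & Circuits & Main step \\
\hline
Gate-by-gate integration~\cite{zhlt} & CL-QNN & Recursions for the second moments of $f$ and its derivatives \\
Pauli paths~\cite{fourier,chen} & Clifford gates and Pauli rotations & Expansion of $f$ into orthogonal terms \\
Clifford points~\cite{letcher,traps} & Clifford gates and Pauli rotations & Reduction of second moments to sums over Clifford circuits \\
Symmetrization (this work) & CL-QNN & A finite average of $f$ is a product of one-qubit functions \\
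\hline
\end{tabular}
\label{tab:methods}
\end{table*}

Many gradient lower bounds assume that the gates form local $2$-designs~\cite{cerezo,pesah,fldc}. The proof of Eq.~(\ref{eq:old}) in Ref.~\cite{zhlt} works with the angles directly. It derives a second-moment formula for one rotation and applies it to the $3LS$ rotations on the measured qubits in turn. The gradient then requires the parameter-shift rule, another second-moment formula, and a second pass through the circuit.

Later works organize such second moments more efficiently. One can expand the loss in trigonometric monomials indexed by Pauli paths and use their orthogonality~\cite{fourier,chen}, or replace the uniform angles by a grid on which the circuit is Clifford~\cite{letcher,traps}. These frameworks are stated for Clifford gates and Pauli rotations, whereas a CL-QNN may contain arbitrary unitaries. Adapting them is the shortest earlier route to Eq.~(\ref{eq:old}) that we know. One must establish the expansion or the grid formula, isolate the terms that stay on the measured qubits, and account for the derivatives. Table~\ref{tab:methods} compares the methods.

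Our proof computes no second moment on more than one qubit, and it needs no expansion of the circuit and no parameter-shift rule. Its ingredients have precedents. From Ref.~\cite{zhlt} we take the two structural observations that the deep part of a block commutes with observables on the measured qubits, and that CZ gates commute with products of $Z$. The absorption of a Pauli gate into two rotation angles, Eq.~(\ref{eq:sym}) below, is one of the $\sigma$-pulse rules of Fontana \emph{et al.}~\cite{fontana}, up to conventions. Averaging over inserted Pauli gates is the familiar twirling technique~\cite{wallman}. Aharonov \emph{et al.}~\cite{aharonov} used the Pauli invariance of a gate distribution to prove the orthogonality of Pauli paths. What we add is to apply the average to the loss itself, before squaring or differentiating, and to observe that the result factorizes and is extremal among CL-QNNs.

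Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:app} evaluates them on a toy model and shows that they are sharp. Section~\ref{sec:con} concludes. The appendices contain the complete proofs, which rely on none of the cited results.

\section{Preliminary}\label{sec:pre}

We write $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices $X,Y,Z$. For $P\in\{X,Y,Z\}$ we put
\begin{equation*}
R_P(\theta)=e^{-i\theta P}=I\cos\theta-iP\sin\theta,
\end{equation*}
which is the convention of Ref.~\cite{zhlt}. This gate rotates the Bloch sphere by the angle $2\theta$ about the $P$ axis. We also define
\begin{align*}
W(a,b,c)&=R_X(c)R_Y(b)R_X(a),\\
g_P(a,b,c)&=\langle0|W(a,b,c)^\dag P\,W(a,b,c)|0\rangle .
\end{align*}
Thus $(g_X,g_Y,g_Z)$ is the Bloch vector of $W|0\rangle$.

Throughout, $\E$ denotes the expectation over independent parameters that are uniform in $[0,2\pi]$. The gradient $\nabla$ is taken with respect to all parameters, and $\|\cdot\|$ is the Euclidean norm.

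\section{Main results}\label{sec:main}

We first recall the architecture of Ref.~\cite{zhlt} and then state the two bounds in their sharp form.

\subsection{Controlled-layer QNNs}

Let $L\geq1$ and $1\leq S\leq N$. A CL-QNN on $N$ qubits is a circuit $V(\bt)=V_L\cdots V_1$ with blocks
\begin{equation}\label{eq:block}
V_\ell=\Big(\bigotimes_{j=1}^{S}W(\bt_{j,\ell})\otimes W'_\ell(\bt'_\ell)\Big)\CZ_\ell .
\end{equation}
Here $\CZ_\ell$ is any product of CZ gates, and $\bt_{j,\ell}$ is a triple of angles for qubit $j$. The unitary $W'_\ell$ acts on the last $N-S$ qubits and may be any differentiable function of its own parameters $\bt'_\ell$. The vector $\bt$ collects all the $\bt_{j,\ell}$ and $\bt'_\ell$.

For an arbitrary input state $\rin$, the loss is
\begin{equation*}
f(\bt)=\Tr\big[\obs V(\bt)\rin V(\bt)^\dag\big],
\end{equation*}
where $\obs=\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_S}\otimes I^{\otimes(N-S)}$ and each $i_j\in\{1,2,3\}$. The input enters the bounds only through
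\begin{equation*}
\tau=\Tr[\zs\rin],\qquad \zs=Z^{\otimes S}\otimes I^{\otimes(N-S)} .
\end{equation*}

\subsection{Trainability of CL-QNNs}

Let $m\leq S$ be the number of factors $X$ in $\obs$, and put
\begin{equation*}
\kappa=\Big(\frac14\Big)^{m}\Big(\frac38\Big)^{LS-m}.
\end{equation*}

\begin{theorem}\label{thm:loss}
The loss of every CL-QNN satisfies
\begin{equation}\label{eq:loss}
\E f^2\geq\kappa\tau^2\geq\frac{\tau^2}{4^{LS}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:grad}
The gradient of the loss of every CL-QNN satisfies
\begin{equation}\label{eq:grad}
\E\|\nabla f\|^2\geq\frac{28LS-4m}{3}\,\kappa\tau^2\geq\frac{8LS}{4^{LS}}\,\tau^2 .
\end{equation}
\end{theorem}

Since $4^{-LS}\geq2\cdot8^{-LS}$, these statements imply both inequalities of Eq.~(\ref{eq:old}), which are Theorems~1 and~2 of Ref.~\cite{zhlt}, under the same hypotheses. The gradient bound is now nontrivial for $L=1$ as well.

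The idea of the proof is as follows. The substitution $(a,b)\mapsto(\frac\pi2-a,b+\frac\pi2)$ is an isometry of the parameter space, and its effect on the circuit is to insert a $Z$ gate before $W$. A $Z$ gate applied with probability $\frac12$ dephases a qubit completely. Averaging $f$ over these substitutions therefore dephases each measured qubit in each block, after which the CZ gates and the unitaries $W'_\ell$ have no influence on the loss. An average of isometric copies of $f$ is, in mean square, no larger and no steeper than $f$. Appendix~\ref{app:lemmas} computes this average, and Appendices~\ref{app:loss} and~\ref{app:grad} deduce the theorems.

\section{Applications}\label{sec:app}

The two examples in this section are not needed for the proofs.

\subsection{Toy model}

The toy model of Ref.~\cite{zhlt} has $L=2$ blocks, the input $|0\rangle^{\otimes N}$, and the observable $Z$ on the first qubit. Thus $S=1$, $m=0$ and $\tau=1$. For every $N$, Theorems~\ref{thm:loss} and~\ref{thm:grad} give
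\begin{equation*}
\E f^2\geq\frac{9}{64},\qquad \E\|\nabla f\|^2\geq\frac{21}{8}.
\end{equation*}
The corresponding values from Eq.~(\ref{eq:old}) are $1/64$ and $3/16$.

\subsection{A circuit attaining the bounds}

Fix $L$, $S$ and $i_1,\dots,i_S$. Take $N=S+LS$, and label the unmeasured qubits by the pairs $(j,\ell)$. Let $W'_\ell=I$, and let $\CZ_\ell$ join each measured qubit $j$ to the qubit $(j,\ell)$. Choose $\rin=\rho\otimes(I/2)^{\otimes LS}$, where $\rho$ is any $S$-qubit state.

This input is the uniform mixture of the states $\rho\otimes|s\rangle\langle s|$ with $s\in\{0,1\}^{LS}$, all of which have the same $\tau$. Let $f_s$ be the loss for the input $\rho\otimes|s\rangle\langle s|$. The unmeasured qubits stay in $|s\rangle$, so $\CZ_\ell$ applies $Z^{s_{j,\ell}}$ to qubit $j$. In the notation of Appendix~\ref{app:lemmas}, Eq.~(\ref{eq:sym}) gives $f_s=f_0\circ T_s$. Hence $f=2^{-LS}\sum_sf_0\circ T_s$, and Lemma~\ref{lem:avg}, applied to $f_0$, shows that $f$ is exactly the product in Eq.~(\ref{eq:product}).

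The first inequalities in Eqs.~(\ref{eq:loss}) and~(\ref{eq:grad}) are therefore equalities for this circuit. Their constants are the best possible among those that do not depend on $N$.

\section{Conclusion}\label{sec:con}

We have shown that the flattest CL-QNN, in mean square, is one whose measured qubits are completely dephased in every block. Its loss is a product of one-qubit functions, so the trainability theorems of Ref.~\cite{zhlt} reduce to a calculation on a single Bloch sphere. The same circuit shows that exponential decay in $LS$ cannot be avoided without further assumptions. Like the original theorems, our bounds concern random initialization and make no claim about the convergence of training.

\begin{thebibliography}{99}

\bibitem{benedetti} M.~Benedetti, E.~Lloyd, S.~Sack, and M.~Fiorentini. Parameterized quantum circuits as machine learning models. \emph{Quantum Sci. Technol.}, 4:043001, 2019.

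\bibitem{mcclean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven. Barren plateaus in quantum neural network training landscapes. \emph{Nat. Commun.}, 9:4812, 2018.

\bibitem{larocca} M.~Larocca \emph{et al.} Barren plateaus in variational quantum computing. arXiv:2405.00781, 2024.

\bibitem{zhlt} K.~Zhang, M.-H. Hsieh, L.~Liu, and D.~Tao. Toward trainability of deep quantum neural networks. arXiv:2112.15002, 2021.

\bibitem{fourier} N.~A. Nemkov, E.~O. Kiktenko, and A.~K. Fedorov. Fourier expansion in variational quantum algorithms. arXiv:2304.03787, 2023.

\bibitem{chen} Z.~Chen, Y.~Shao, Z.~Liu, and Z.~Wei. Taming barren plateaus in arbitrary parameterized quantum circuits without sacrificing expressibility. arXiv:2511.13408, 2025.

\bibitem{letcher} A.~Letcher, S.~Woerner, and C.~Zoufal. Tight and efficient gradient bounds for parameterized quantum circuits. arXiv:2309.12681, 2023.

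\bibitem{traps} N.~A. Nemkov, E.~O. Kiktenko, and A.~K. Fedorov. Barren plateaus are swamped with traps. arXiv:2405.05332, 2024.

\bibitem{cerezo} M.~Cerezo, A.~Sone, T.~Volkoff, L.~Cincio, and P.~J. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. \emph{Nat. Commun.}, 12:1791, 2021.

\bibitem{pesah} A.~Pesah, M.~Cerezo, S.~Wang, T.~Volkoff, A.~T. Sornborger, and P.~J. Coles. Absence of barren plateaus in quantum convolutional neural networks. \emph{Phys. Rev. X}, 11:041011, 2021.

\bibitem{fldc} H.-K. Zhang, S.~Liu, and S.-X. Zhang. Absence of barren plateaus in finite local-depth circuits with long-range entanglement. arXiv:2311.01393, 2023.

\bibitem{fontana} E.~Fontana, M.~Cerezo, A.~Arrasmith, I.~Rungger, and P.~J. Coles. Non-trivial symmetries in quantum landscapes and their resilience to quantum noise. arXiv:2011.08763, 2020.

\bibitem{wallman} J.~J. Wallman and J.~Emerson. Noise tailoring for scalable quantum computation via randomized compiling. \emph{Phys. Rev. A}, 94:052325, 2016.

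\bibitem{aharonov} D.~Aharonov, X.~Gao, Z.~Landau, Y.~Liu, and U.~Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. arXiv:2211.03999, 2022.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:lemmas}

Read the angles of $W$ modulo $2\pi$, and define
\begin{equation*}
T(a,b,c)=\big(\tfrac\pi2-a,\;b+\tfrac\pi2,\;c\big).
\end{equation*}
For $s=(s_{j,\ell})\in\{0,1\}^{LS}$, let $T_s$ apply $T$ to each triple $\bt_{j,\ell}$ with $s_{j,\ell}=1$ and fix all other parameters. Put $P_{j,L}=\sigma_{i_j}$, and $P_{j,\ell}=Z$ for $\ell<L$.

\begin{lemma}\label{lem:avg}
The average $\bar f=2^{-LS}\sum_s f\circ T_s$ is given by
\begin{equation}\label{eq:product}
\bar f(\bt)=\tau\prod_{\ell=1}^{L}\prod_{j=1}^{S}g_{P_{j,\ell}}(\bt_{j,\ell}).
\end{equation}
\end{lemma}

\begin{proof}
We have $R_Y(\frac\pi2)R_X(\frac\pi2)=-YX=iZ$ and $ZR_X(-a)=R_X(a)Z$. Therefore
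\begin{equation}\label{eq:sym}
W\circ T=R_X(c)R_Y(b)\,iZ\,R_X(-a)=iWZ .
\end{equation}
So for $P\in\{X,Y,Z\}$, the map $T$ changes $A=W^\dag PW$ into $ZAZ$. The mean of these two matrices is the diagonal part of $A$. Since $A$ is traceless, this is
\begin{equation}\label{eq:dephase}
\tfrac12(A+ZAZ)=\langle0|A|0\rangle Z=g_PZ .
\end{equation}

Now let $O=P_1\otimes\cdots\otimes P_S\otimes I$ with each $P_j\in\{X,Y,Z\}$, and put $A_j=W(\bt_{j,\ell})^\dag P_jW(\bt_{j,\ell})$. By Eq.~(\ref{eq:block}), $W'_\ell$ cancels against its adjoint in
\begin{equation*}
V_\ell^\dag OV_\ell=\CZ_\ell^\dag\,(A_1\otimes\cdots\otimes A_S\otimes I)\,\CZ_\ell .
\end{equation*}
Evaluate this at $T_s\bt$ and average over $s_{1,\ell},\dots,s_{S,\ell}$. Equation~(\ref{eq:dephase}) applies to each tensor factor, and the diagonal matrices $\CZ_\ell$ and $\zs$ commute. The average is therefore
\begin{equation*}
\prod_{j=1}^{S}g_{P_j}(\bt_{j,\ell})\cdot\zs .
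\end{equation*}
These $S$ bits affect no other block. We may thus average $V^\dag\obs V$ from the inside out, using $O=\obs$ for $\ell=L$ and $O=\zs$ for $\ell=L-1,\dots,1$. Taking the trace against $\rin$ gives Eq.~(\ref{eq:product}).
\end{proof}

\begin{lemma}\label{lem:qubit}
The pair $(\E g_P^2,\;\E\|\nabla g_P\|^2)$ equals $(\frac14,2)$ for $P=X$, and $(\frac38,\frac72)$ for $P=Y,Z$.
\end{lemma}

\begin{proof}
Rotating $(0,0,1)$ by $2a$, $2b$, $2c$ about the $X$, $Y$, $X$ axes in turn gives
\begin{align*}
g_X&=\cos2a\,\sin2b,\\
g_Y&=-\sin2a\,\cos2c-\cos2a\,\cos2b\,\sin2c,\\
g_Z&=-\sin2a\,\sin2c+\cos2a\,\cos2b\,\cos2c .
\end{align*}
A term with $k$ factors contributes $2^{-k}$ to $\E g_P^2$ and $4k\,2^{-k}$ to $\E\|\nabla g_P\|^2$. Every cross term contains $\sin2a\cos2a$ and has mean zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

\begin{proof}
The map $T_s$ only translates or reflects individual angles, so it preserves the uniform distribution. By convexity of the square,
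\begin{equation*}
\E f^2=2^{-LS}\sum_s\E(f\circ T_s)^2\geq\E\bar f^{\,2}.
\end{equation*}
The $LS$ factors in Eq.~(\ref{eq:product}) are independent, and exactly $m$ of them have $P_{j,\ell}=X$. Lemma~\ref{lem:qubit} gives $\E\bar f^{\,2}=\kappa\tau^2\geq4^{-LS}\tau^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:grad}}\label{app:grad}

\begin{proof}
The Jacobian of $T_s$ is diagonal with entries $\pm1$, so $\|\nabla(f\circ T_s)\|=\|\nabla f\|\circ T_s$. Invariance of the distribution and convexity again give
\begin{equation*}
\E\|\nabla f\|^2=2^{-LS}\sum_s\E\|\nabla(f\circ T_s)\|^2\geq\E\|\nabla\bar f\|^2 .
\end{equation*}
The factors in Eq.~(\ref{eq:product}) depend on disjoint sets of variables. By Lemma~\ref{lem:qubit},
\begin{align*}
\E\|\nabla\bar f\|^2
&=\kappa\tau^2\sum_{j,\ell}\frac{\E\|\nabla g_{P_{j,\ell}}\|^2}{\E g_{P_{j,\ell}}^2}\\
&=\kappa\tau^2\Big(8m+\frac{28}{3}(LS-m)\Big)\geq\frac{8LS}{4^{LS}}\,\tau^2,
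\end{align*}
which proves Eq.~(\ref{eq:grad}).
\end{proof}

\end{document}
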